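# A Short Proof of the Metric Entropy Lower Bound for Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient global optimization seeks the minimum of a costly black-box function from few evaluations. Xu, Jiang, Maddalena and Jones proved that a deterministic algorithm needs
$$T=\Omega\left(\frac{\log\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)}{\log(R/\epsilon)}\right)$$
noiseless evaluations to reach accuracy $\epsilon$ on the ball $S$ of radius $R$ in a reproducing kernel Hilbert space (RKHS). Here $\mathcal N$ is the covering number and $\mathcal X$ is the feasible set. Their proof splits the RKHS orthogonally and compares the covering numbers of the two parts through four lemmas. We prove the theorem by one application of the pigeonhole principle in the space of observations. The proof needs no lemma, and uses only that $S$ is convex, symmetric and uniformly bounded. It gives $\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)\le(2+R/\epsilon)^T$ for every $\epsilon>0$, and the leading constant in the resulting bound on $T$ is optimal.

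## 1 Introduction

In hyperparameter selection, controller tuning and materials design, one value of the objective may cost a long computation or a physical experiment. Efficient global optimization [9] therefore chooses each evaluation point in the light of all earlier observations. Lower bounds tell us how many evaluations remain unavoidable, however cleverly these choices are made.

Xu, Jiang, Maddalena and Jones [16] gave a lower bound that holds for general kernels. It says that the number of evaluations is at least of the order of the metric entropy of the RKHS ball divided by $\log(R/\epsilon)$. They write each function as its minimum norm interpolant plus a residual, and cover the interpolants using an ellipsoid defined by the Gram matrix. A product inequality for covering numbers then shows that some residual is large, and this residual defeats the algorithm.

This paper shows that the decomposition can be dropped. We place many small, well separated copies of $S$ inside $S$. If there are too few evaluations, two of the copies contain functions with identical observations. Half the difference of these two functions defeats the algorithm. Tab. 1 compares the two proofs.

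| Works | Structure used | Auxiliary results | Lower bound on $T$ | Range of $\epsilon$ |
|---|---|---|---|---|
| [16] | Orthogonal decomposition of the RKHS | Four lemmas, representer theorem | $\dfrac{\log\mathcal N}{4\log(R/\epsilon)}$ | Below a kernel-dependent threshold |
| This paper | Convexity, symmetry, boundedness | None | $\dfrac{\log\mathcal N}{\log(2+R/\epsilon)}$ | All $\epsilon>0$ |

**Table 1.** The two proofs, with $\mathcal N=\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)$. References to details of [16] are to its arXiv version.

The contributions are as follows.

- We give a short, self-contained proof of the main theorem of [16], under the same hypotheses and with the same covering radius $4\epsilon$.
- The proof yields a non-asymptotic bound with the best possible leading constant.
- It applies unchanged to every convex, symmetric and uniformly bounded class of objectives.

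## 2 Related work

We review the relevant work by topic and indicate where each ingredient of the proof comes from.

**Kernel-specific Lower Bounds.** Bull [2] determined the optimal noiseless rate for Matérn kernels. Scarlett, Bogunovic and Cevher [13] treated the Matérn and squared exponential kernels with noise. Both papers build hard functions tailored to the kernel.

**Lower Bounds for General Kernels.** The theorem proved here is Thm. 5.1 of [16], and we keep the zero sequence used there. With noisy observations, Ma and Scarlett [11] recently obtained a general regret lower bound in terms of the information gain.

**Information-based Complexity.** Testing an adaptive algorithm on the zero function is a classical device, going back at least to Bakhvalov [1]. On convex symmetric classes, optimization is essentially as hard as uniform approximation; see Wasilkowski [15] and Novak [12]. Ullrich [14] bounds the error of uniform sampling recovery from above by entropy numbers, which is the direction opposite to ours.

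**Entropy and Widths.** Bounds on entropy in terms of recovery from linear measurements belong to the circle of Carl's inequality [3]. The closest version is that of Hinrichs, Kolleck and Vybíral [8, Thm. 3.3], which also needs no inner product. They construct a net in a quotient space, lift it, and estimate the remainder. Combined with the zero sequence, their inequality gives a bound of the present type with a larger covering radius. Our proof dispenses with the quotient norm, the net and the lifting.

**Volume Arguments.** Counting shrunken copies of a convex body inside the body is the method of Danzer and Grünbaum [4] for antipodal sets. Comparing the volumes of images under a measurement map is the method of Do Ba, Indyk, Price and Woodruff [5] for deterministic sparse recovery. A volume comparison also occurs inside one of the lemmas of [16]. We claim none of these devices as new. Our contribution is to arrange a single such comparison so that it produces the adversarial function directly.

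## 3 Problem Statement

The setting is that of [16]. Let $\mathcal H$ be an RKHS of real functions on $\mathbb R^d$ with kernel $k$, and write $[n]=\{1,\dots,n\}$. The problem is
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is accessible only through exact evaluations.

**Assumption 3.1.** The feasible set $\mathcal X\subset\mathbb R^d$ is nonempty and compact.

**Assumption 3.2.** The objective lies in $S=\{f\in\mathcal H:\|f\|_{\mathcal H}\le R\}$, where $R>0$.

**Assumption 3.3.** The kernel is continuous, and $k\le1$ on $\mathcal X\times\mathcal X$.

**Definition 3.1 (Simple regret).** The simple regret of the evaluation points $x_1,\dots,x_T$ is
$$r_{(T)}=\min_{t\in[T]}f(x_t)-\min_{x\in\mathcal X}f(x).$$

## 4 Preliminary

We write $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$ and $S(\mathcal X)=\{f|_{\mathcal X}:f\in S\}$. For $f\in S$ and $x\in\mathcal X$ we have $|f(x)|=|\langle f,k(x,\cdot)\rangle|\le R\sqrt{k(x,x)}\le R$. Hence
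$$S\text{ is convex},\qquad S=-S,\qquad\|f\|_\infty\le R\ \text{ for all }f\in S.\tag{2}$$
The proof uses nothing else about $S$.

**Definition 4.1 (Covering number).** $\mathcal N(S(\mathcal X),\delta,\|\cdot\|_\infty)$ is the least number of closed balls of radius $\delta$ in $C(\mathcal X)$ whose union contains $S(\mathcal X)$. Its logarithm is the metric entropy.

**Definition 4.2 (Deterministic algorithm).** A deterministic algorithm consists of a first point $x_1\in\mathcal X$ and maps $\pi_t:(\mathcal X\times\mathbb R)^{t-1}\to\mathcal X$ for $t\ge2$. On the objective $f$, its $t$-th evaluation point is $x_t=\pi_t\big((x_\tau,f(x_\tau))_{\tau<t}\big)$.

**Definition 4.3 (Zero sequence, [16]).** The zero sequence $x_1^0,x_2^0,\dots$ of an algorithm lists the points that it evaluates on the objective $f=0$.

If an objective vanishes at $x_1^0,\dots,x_T^0$, then by induction on $t$ these are also the first $T$ points evaluated on that objective.

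## 5 Main Results

Our strategy is to find two distant members of $S$ that agree along the zero sequence. Although $S$ may be infinite dimensional, its observations fill a convex set of dimension at most $T$, and there we can compare volumes.

**Theorem 5.1.** *Let $\epsilon>0$. Suppose that a deterministic algorithm for problem (1) has $r_{(T)}\le\epsilon$ for every $f\in S$. Then*
$$\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)\le\left(2+\frac R\epsilon\right)^T.\tag{3}$$
*In particular, if $\epsilon<R$, then*
$$T\ge\frac{\log\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)}{2\log(R/\epsilon)}.\tag{4}$$

*Proof.* Put $\lambda=\epsilon/(R+2\epsilon)\in(0,1)$, so that the right side of (3) is $\lambda^{-T}$, and suppose that (3) fails. Then $\lfloor\lambda^{-T}\rfloor$ balls of radius $4\epsilon$ cannot cover $S(\mathcal X)$. Choosing each function outside the balls around the earlier ones, we obtain $f_1,\dots,f_M\in S$ with
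$$M>\lambda^{-T},\qquad\|f_i-f_j\|_\infty>4\epsilon\quad(i\ne j).$$

Let $Lf=(f(x_1^0),\dots,f(x_T^0))$ be the vector of values along the zero sequence. The set $K=L(S)\subset\mathbb R^T$ is bounded and convex and contains $0$. It therefore has finite positive volume in its linear span, whose dimension is some $n\le T$. (If $n=0$, a point has volume $1$.) By convexity, the $M$ sets
$$(1-\lambda)Lf_i+\lambda K,\qquad i\in[M],$$
lie in $K$. Each occupies a fraction $\lambda^n\ge\lambda^T>1/M$ of its volume, so two of them meet. Thus there are $i\ne j$ and $u,v\in S$ such that
$$g=\tfrac12\big[(1-\lambda)f_i+\lambda u\big]-\tfrac12\big[(1-\lambda)f_j+\lambda v\big]$$
satisfies $Lg=0$. By (2), we have $g\in S$ and
$$\|g\|_\infty\ge\frac{1-\lambda}{2}\|f_i-f_j\|_\infty-\frac\lambda2\|u-v\|_\infty>2(1-\lambda)\epsilon-\lambda R=\epsilon.$$

Replacing $g$ by $-g$ if necessary, we have $\min_{\mathcal X}g<-\epsilon$. Since $Lg=0$, the algorithm run on $g$ observes only zeros in its first $T$ steps. Hence $r_{(T)}>\epsilon$, a contradiction. This proves (3).

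For $\epsilon\le R/2$, inequality (4) follows from (3) because $2+R/\epsilon\le(R/\epsilon)^2$. For $R/2<\epsilon<R$, the covering number is $1$ and (4) is trivial. ∎

Inequality (4) is the main theorem of [16], with the absolute constant $1/2$. The following example shows that (3) is sharp.

**Example 5.1.** Let $k(x,y)=x^\top y$, and let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^d$. Then $S$ consists of the functions $f_w(x)=w^\top x$ with $\|w\|_2\le R$, and $\|f_w\|_\infty=\|w\|_2$. Evaluating at the $d$ coordinate vectors reveals $w$, and one more evaluation attains the minimum. So $T=d+1$ suffices for every $\epsilon$.

On the other hand, the vectors $w$ for which $f_w$ lies in a given ball of radius $4\epsilon$ fit in a Euclidean ball of radius $8\epsilon$. Comparing volumes gives $\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)\ge(R/(8\epsilon))^d$. The lower bound on $T$ supplied by (3) is therefore at least
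$$\frac{d\log(R/(8\epsilon))}{\log(2+R/\epsilon)},$$
which tends to $d$ as $\epsilon\to0$. Since $d$ is arbitrary, the general bound $T\ge\log\mathcal N/\log(2+R/\epsilon)$ cannot be multiplied by any absolute constant greater than $1$. Nor can its denominator be replaced by $o(\log(R/\epsilon))$.

### 5.1 Comparison with upper bounds for commonly used kernels

As in [16], published entropy estimates turn the theorem into explicit rates. These estimates play no part in the proof above. In this subsection $\mathcal X=[0,1]^d$, $\epsilon/R\to0$, and constants may depend on $d$ and the kernel.

#### 5.1.1 Squared Exponential kernel

For $k(x,y)=\exp(-\|x-y\|_2^2/\sigma^2)$, Kühn [10] proved that the unit ball of $\mathcal H$ has metric entropy of exact order $(\log\frac1\delta)^{d+1}/(\log\log\frac1\delta)^d$ at radius $\delta$ in $C([0,1]^d)$. Taking $\delta=4\epsilon/R$ in (4) gives
$$T=\Omega\left(\left(\frac{\log(R/\epsilon)}{\log\log(R/\epsilon)}\right)^d\right).$$
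This implies the bound $\Omega((\log\frac R\epsilon)^{d/2-1})$ of [16]. It is within a factor $O((\log\log\frac R\epsilon)^d)$ of the upper bound $O((\log\frac R\epsilon)^d)$ given there. The gain comes from Kühn's estimate, not from the new proof.

#### 5.1.2 Matérn kernel

For the Matérn kernel of smoothness $\nu$, the RKHS on the cube is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm [2, Lem. 3]. Its unit ball has metric entropy $\Omega(\delta^{-d/(\nu+d/2)})$ at radius $\delta$ in the uniform norm [6, Sec. 3.3]. Thus (4) recovers the bound of [16],
$$T=\Omega\left(\frac{(R/\epsilon)^{d/(\nu+d/2)}}{\log(R/\epsilon)}\right).$$
The optimal order is $(R/\epsilon)^{d/\nu}$ [2, Thm. 1], so the gap noted in [16] remains.

### 5.2 Discussions and limitations

#### 5.2.1 Other function classes and oracles

Since the proof uses only (2), Thm. 5.1 holds for every nonempty class of real functions with these three properties, on an arbitrary set $\mathcal X$. One replaces the minimum over $\mathcal X$ by an infimum and takes the covering balls in the space of bounded functions. Hölder balls are an example.

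Similarly, the proof uses only the linearity of $L$ and the dimension of its range. If each query returns $m$ linear functionals of $f$, one of which is the function value, then (3) holds with exponent $mT$. An oracle for values and gradients has $m=d+1$.

#### 5.2.2 Randomized algorithms

The function $g$ depends on the zero sequence. For a randomized algorithm that sequence varies with the random seed, so the proof gives no single function that is hard on average. Like the theorem of [16], our result concerns deterministic algorithms only. For a comparison of randomized and deterministic optimization on convex symmetric classes, see Krieg [7].

## 6 Conclusions

The metric entropy lower bound of Xu, Jiang, Maddalena and Jones follows from one elementary fact: a convex body of dimension at most $T$ cannot contain more than $\lambda^{-T}$ disjoint copies of itself scaled by $\lambda\in(0,1)$. Applied to the possible observations along the zero sequence, this fact gives the adversarial function directly. It also gives the optimal leading constant and shows that the Hilbert space structure is not needed.
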